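# Metastability and the Limits of Preconditioning in Molecular Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a preconditioner can accelerate Langevin sampling when the energy is non-convex and metastable. We assume only that some preconditioner keeps the Hessian bounded and drives the system to equilibrium, in relative entropy, on a time scale $\tau$. The summed autocorrelations of observables under every other preconditioner, including none, are then bounded in terms of $\tau$ and the spectrum of a harmonic model. For the spectrum of a $d$-dimensional lattice with $d\ge3$, the unpreconditioned asymptotic variance per observable is $O(\tau^{1+2/d})$, whatever the system size. This exponent is optimal. If $\tau$ is only the inverse spectral gap, no polynomial bound holds, and preconditioning can gain almost the whole condition number.

## 1. Introduction

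A basic task in molecular simulation is to compute averages
$$\mu(f)=\int_{\mathbb R^N}f\,d\mu,\qquad \mu(dx)\propto e^{-E(x)}dx,$$
by following a Langevin trajectory. Two effects slow this down. One is *ill-conditioning*: a large structure has soft collective modes. The other is *metastability*: bonds and dihedral angles must cross energy barriers. Preconditioning is designed to cure the first.

Alrachid, Mones and Ortner [1] found that preconditioners which are very effective in geometry optimisation did little for their free energy computations. They asked whether the cause was poor tuning or a fundamental limitation. For quadratic energies, their calculations show that common observables in a three-dimensional lattice gain only a bounded factor. Metastability was set aside as a separate issue [1, §2.2], although it is the reason why such computations are expensive.

The purpose of this paper is to determine how far the two effects can be separated. Suppose that a preconditioned dynamics equilibrates in entropy in time $\tau$. We prove the following.

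1. For any energy with bounded preconditioned Hessian, the asymptotic variances of $m$ normalised observables under any other preconditioner sum to at most $1200\,\tau^2\sum_{j\le\lceil m/\tau\rceil}\lambda_j^{-1}$. Here the $\lambda_j$ are the relaxation rates of a harmonic model (Theorem 4.1).
2. For a three-dimensional lattice spectrum, the unpreconditioned variance per observable is therefore $O(\tau^{5/3})$, uniformly in $N$. The exponent $5/3$ cannot be improved (Theorem 4.3).
3. Entropy cannot be replaced by the spectral gap. The preconditioned relaxation time can be $O(\log^4N)$ while $N/4$ observables each have unpreconditioned variance of order at least $N^{2/3-\theta}$, for any fixed $\theta>0$ (Theorem 4.4).

Most analyses of preconditioning concern the condition number or the spectral gap [6, 11, 14], and hence the worst observable. Bounds that avoid the worst case have relied on convexity or on spatial structure. For log-concave targets, Liang, Mitra and Wibisono [15] bound the mutual information along the Langevin diffusion by $\operatorname{Var}(X_0)/2t$. Klartag and Lehec [12] bound the summed $H^{-1}$ norms of the coordinates of an isotropic log-concave measure. Polynomial decay of correlations for conservative lattice dynamics is known for product or spatially mixing measures [3, 9, 13]. Two-scale arguments [8, 17] allow non-convexity, but assume that the fast variables equilibrate when the slow ones are frozen.

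We make none of these assumptions. In our examples, freezing a few soft modes traps many stiff ones, and the main estimate limits how many can be trapped.

### 1.1. Preconditioned Langevin dynamics

For a symmetric positive definite matrix $P$, the $P$-Langevin dynamics is
$$dX_t=-P^{-1}\nabla E(X_t)\,dt+\sqrt2\,P^{-1/2}dW_t,\qquad X_0\sim\mu. \tag{1.1}$$
It is reversible, with Dirichlet form $\mathcal E_P(g)=\mu(\nabla g\cdot P^{-1}\nabla g)$. The choice $P=I$ is the unpreconditioned dynamics. The time average of an observable $f$ has asymptotic variance
$$\sigma^2_{f,P}=2\int_0^\infty\operatorname{Cov}\big(f(X_0),f(X_t)\big)\,dt=2\sup_g\frac{\operatorname{Cov}_\mu(f,g)^2}{\mathcal E_P(g)}. \tag{1.2}$$
The integrand is non-negative, so $\sigma^2_{f,P}/T$ bounds the mean square error of a run of any length $T$.

We study families $F=(F_1,\dots,F_m)$ of observables, such as all the bond lengths of a structure. We write
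$$\mathcal C_{F,P}(t)=\sum_{i=1}^m\operatorname{Cov}\big(F_i(X_0),F_i(X_t)\big),\qquad \sigma^2_{F,P}=\sum_{i=1}^m\sigma^2_{F_i,P}.$$

### Outline

Section 2 states the assumptions and some models that satisfy them. Section 3 bounds the decay of correlations. Section 4 treats the asymptotic variance and the sharpness of the bounds. The proofs are collected in Section 5.

## 2. Preliminaries

### 2.1. Assumptions

The energy $E$ is smooth. We fix a symmetric positive definite *reference preconditioner* $H$ and make two assumptions.

**(A1)** $-H\le\nabla^2E(x)\le H$ for all $x$.

**(A2)** $\operatorname{Ent}_\mu(g^2)\le2\tau\,\mathcal E_H(g)$ for all $g$.

Assumption (A1) says that the preconditioned Hessian has norm at most one. As in [1, §2.4], this fixes the unit of time. If $\|H\|=O(1)$, the dynamics with $P=H$ and $P=I$ have comparable time-step restrictions.

Assumption (A2) is the logarithmic Sobolev inequality (LSI) with constant $\tau$. It says that relative entropy decays like $e^{-2t/\tau}$ under the $H$-Langevin dynamics. In a metastable system $\tau$ is large, typically exponential in the barrier height.

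**Definition 2.1.** A family $F:\mathbb R^N\to\mathbb R^m$ is *admissible* if, for all $x,x'\in\mathbb R^N$ and $\theta\in\mathbb R^m$,
$$|F(x)-F(x')|^2\le(x-x')\cdot H(x-x'),\qquad \mu\big(e^{\theta\cdot(F-\mu(F))}\big)\le e^{|\theta|^2/2}.$$

The second condition normalises the static fluctuations, which need not grow with the barriers. It implies $\operatorname{Var}_\mu F_i\le1$. It excludes no Lipschitz family: if $F$ satisfies the first condition, then $F/\sqrt\tau$ is admissible, by Herbst's argument and because $\tau\ge1$ (see (2.2)).

We use the following facts from [2].

- Entropy and variance are subadditive for product measures, so the LSI and the Poincaré inequality tensorise.
- The LSI implies the Poincaré inequality with the same constant.
- The LSI holds for uniformly convex potentials on convex sets (Bakry–Émery), and is stable under bounded perturbations (Holley–Stroock).

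In particular, every member of an admissible family satisfies
$$\sigma^2_{F_i,H}\le2\tau. \tag{2.1}$$

### 2.2. Coordinate transformation

Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $P^{-1}H$. They are the relaxation rates of (1.1) for the harmonic energy $\frac12x\cdot Hx$.

Put $z=OH^{1/2}x$, where the orthogonal matrix $O$ diagonalises $H^{1/2}P^{-1}H^{1/2}$. We keep the names $E$, $\mu$ and $F$ in the new coordinates. Then (1.1) becomes
$$dZ^j_t=-\lambda_j\,\partial_jE(Z_t)\,dt+\sqrt{2\lambda_j}\,dW^j_t,\qquad \mathcal E_P(g)=\sum_j\lambda_j\,\mu(|\partial_jg|^2),$$
and (A1), (A2) and Definition 2.1 hold with $H$ replaced by $I$.

Integration by parts gives $\operatorname{Cov}_\mu(z_j,\partial_jE)=1$ and $\mu(|\partial_jE|^2)=\mu(\partial_j^2E)$. Hence
$$\mu(|\partial_jE|^2)\le1,\qquad 1\le\operatorname{Var}_\mu(z_j)\le\tau. \tag{2.2}$$

### 2.3. Model Hamiltonians

Let $D$ map the displacements $x$ of a clamped network to their differences along its bonds $e$. Consider
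$$E(x)=\sum_e\phi_e\big((Dx)_e\big),\qquad\|\nabla^2\phi_e\|\le1. \tag{2.3}$$
The displacements may be vectors, and the $\phi_e$ may all be different. Then (A1) holds for the connectivity preconditioner $H=D^TD$ of [1, §2.3]. The Lipschitz condition in Definition 2.1 holds for $F_e=f_e((Dx)_e)$ whenever each $f_e$ is 1-Lipschitz. This covers bond lengths and, after scaling, their smoothed histograms.

For a box in $\mathbb Z^d$ the spectrum of $H$ satisfies
$$c_0(j/N)^{2/d}\le\lambda_j(H)\le c_1(j/N)^{2/d}. \tag{2.4}$$

If the $\phi_e$ are uniformly convex, then $\tau$ is independent of $N$. For a simple metastable example, attach side chains of bounded size to such a lattice. Give their bonds multi-well potentials that are bounded perturbations of uniformly convex ones. The new bond variables are independent under $\mu$, though not under the unpreconditioned dynamics. So $\tau$ depends on the barriers but not on $N$, and (2.4) still holds. Criteria for (A2) in coupled non-convex systems can be found in [17].

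## 3. Decay of correlations

Our main estimate says that $k$ slow modes can trap only $O(\tau k)$ degrees of freedom. We work in the coordinates of Section 2.2.

**Proposition 3.1.** *Assume (A1) and (A2). Let $F$ be admissible with $\mu(F)=0$, and put $G_t(z)=\mathbb E[F(Z_t)\mid Z_0=z]$. Then, for all $t>0$ and $0\le k\le N$,*
$$\mu(|G_t|^2)\le6\tau\sum_{j>k}\mu(|\partial_jG_t|^2)+18\tau k+t\sum_{j\le k}\lambda_j .$$

*Proof.* See Section 5.1. ∎

The Poincaré inequality would give a similar bound involving all $N$ derivatives. Here $k$ of them are removed, at a cost that depends on neither $N$ nor $m$. Letting $k$ depend on $t$, as in Schonbek's Fourier splitting method [18], gives the following.

**Theorem 3.2.** *Assume (A1) and (A2). For every preconditioner $P$, every admissible $F$, every $p\ge1$ and every $t>0$,*
$$\mathcal C_{F,P}(t)\le(18+3p)\,\tau\sum_{j=1}^N\min\Big\{1,\Big(\frac{6p\tau}{t\lambda_j}\Big)^p\Big\}.$$
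*Conversely, the family $F_H(x)=H^{1/2}x$ satisfies $\mathcal C_{F_H,P}(t)\ge\sum_je^{-t\lambda_j}$.*

*Proof.* See Section 5.2. ∎

For the networks (2.3), the vector $Dx$ of bond differences is an isometric image of $F_H$. Suppose that (2.4) holds, $P=I$ and $\tau$ is fixed, and take $p>d/2$. The mean autocorrelation of a bond is then of exact order $t^{-d/2}$ for $1\le t\le N^{2/d}$, with no convexity assumption.

## 4. Analysis of the asymptotic variance

### 4.1. The general bound

**Theorem 4.1.** *Assume (A1) and (A2). For every preconditioner $P$ and every admissible family $F$ of $m$ observables,*
$$\sigma^2_{F,P}\le1200\,\tau^2\sum_{j=1}^{J}\frac1{\lambda_j},\qquad J=\min\{N,\lceil m/\tau\rceil\}. \tag{4.1}$$

*Proof.* See Section 5.2. ∎

We record three consequences.

First, take $f=g=z_j$ in (1.2) and use (2.2). Together with (4.1), applied to $F_H/\sqrt\tau$, this gives
$$2\operatorname{Tr}(PH^{-1})\le\sigma^2_{F_H,P}\le1200\,\tau^3\operatorname{Tr}(PH^{-1}). \tag{4.2}$$
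At fixed $\tau$, the harmonic model therefore predicts the performance of all preconditioners at once, up to a constant factor.

Second, for $P=I$ the bound (2.2) gives $\operatorname{Tr}H^{-1}\le\sum_i\operatorname{Var}_\mu(x_i)$. Hence
$$\sigma^2_{F,I}\le1200\,\tau^2\sum_i\operatorname{Var}_\mu(x_i).$$
The cost of omitting the preconditioner is thus controlled by $\tau$ and the mean square displacement of the atoms. The condition number does not appear.

Third, consider a position-dependent preconditioner $P(x)$, as in [7], and put $\bar P=\mu(P^{-1})^{-1}$. The forms $\mathcal E_P$ and $\mathcal E_{\bar P}$ agree on linear functions, so the lower bound in (4.2) holds with $\bar P$ on the left. For $F_H$, position dependence therefore gains at most a factor $600\,\tau^3$ over the constant preconditioner $\bar P$.

### 4.2. Example 1: Lattices

Inserting (2.4) into (4.1) and summing gives the next result.

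**Corollary 4.2.** *Assume (A1), (A2) and (2.4), with $\tau\le N$. Let $F$ be admissible with $m\le\bar mN$. Then, with $C=C(c_0,d,\bar m)$,*
$$\frac1N\,\sigma^2_{F,I}\le C\begin{cases}\tau^2N,&d=1,\\ \tau^2\log(2N/\tau),&d=2,\\ \tau^{1+2/d},&d\ge3.\end{cases}$$

For $d\ge3$ this answers the question of [1] for non-convex energies. If the preconditioner removes the dependence on system size, then typical observables had no such dependence to begin with.

At fixed $\tau$, (4.2) shows that the gain for the bond differences is of exact order $N$, $\log N$ and $1$ for $d=1$, $d=2$ and $d\ge3$. The logarithm is missing from the estimate in [1, §4.4], although growth is visible in the numerical table there.

### 4.3. Example 2: A shared gate

In view of (2.1), one might hope to replace $\tau^{1+2/d}$ by $\tau$. The gain from preconditioning would then be independent of the barriers. This is false.

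**Theorem 4.3.** *Let $H$ satisfy (2.4). There are $c,C>0$, depending only on $c_1$, with the following property. Whenever $C\le\tau\le N$, there exist an energy satisfying (A1) and (A2), and an admissible family with $N/4\le m\le N$, such that*
$$\sigma^2_{F_i,H}\le2\tau,\qquad\sigma^2_{F_i,I}\ge c\,\frac{\tau^{1+2/d}}{(\log\tau)^{34}}\qquad\text{for every }i.$$

*Proof.* See Section 5.4. ∎

The mechanism is a queue. Ignoring logarithms, a few soft modes select which one of $\tau$ double wells currently has its barrier lowered. Serving all the wells takes the $N/\tau$ softest modes, whose rates are at most $\tau^{-2/d}$. Each well waits for about $\tau$ moves of these modes.

### 4.4. Example 3: A cascade of gates

In [1, §3], convergence to equilibrium is measured by the spectral gap. That information does not suffice for any bound like Corollary 4.2.

**Theorem 4.4.** *Let $H$ satisfy (2.4), and let $0<\theta<2/d$. There are $c,C>0$, depending only on $c_1$ and $\theta$, with the following property. Whenever $C\le R\le N$, there exists an energy satisfying (A1) whose $H$-Langevin dynamics has spectral gap at least $c(\log R)^{-4}$. For this energy there is an admissible family with $N/4\le m\le N$ such that*
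$$\sigma^2_{F_i,H}\le C(\log R)^4,\qquad\sigma^2_{F_i,I}\ge c\,R^{2/d-\theta}\qquad\text{for every }i.$$

*Proof.* See Section 5.5. ∎

By (1.2), the gain $\sigma^2_{f,I}/\sigma^2_{f,H}$ never exceeds $1/\lambda_1(H)$, which is of order $N^{2/d}$. For $R=N$ it is therefore nearly maximal for every member of the family.

### 4.5. Second order dynamics

The upper bounds on $\sigma^2_{F,I}$ extend to the usual second order dynamics,
$$dx_t=v_t\,dt,\qquad dv_t=-\nabla E(x_t)\,dt-\gamma v_t\,dt+\sqrt{2\gamma}\,dW_t,$$
started in equilibrium. This follows from a comparison of a familiar type; see [10] for effective diffusivities.

**Proposition 4.5.** *Assume (A1) and (A2). For $f\in L^2(\mu)$ and $\gamma>0$,*
$$\limsup_{T\to\infty}\frac1T\operatorname{Var}\int_0^Tf(x_t)\,dt\le\Big(\gamma+\frac{\|H\|}\gamma\Big)\sigma^2_{f,I}+\frac2\gamma\operatorname{Var}_\mu f .$$

*Proof.* See Section 5.6. ∎

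## Conclusion

Metastability and ill-conditioning can be separated, at a cost that we have determined up to logarithms for $d\ge3$. In three dimensions, if a preconditioned dynamics equilibrates in entropy in time $\tau$, the plain dynamics decorrelates typical observables in time $O(\tau^{5/3})$, at any system size. The limitation observed in [1] is therefore not an artefact of quadratic models. Large gains remain possible when soft modes control the crossing of barriers.

Our results concern continuous-time dynamics started in equilibrium, so they do not address burn-in or discretisation bias. The upper bounds control sums over families. They allow exceptional members, and are not claimed to be sharp for a single spatial average such as the energy per particle. The energies in Theorems 4.3 and 4.4 are not of finite range, and we do not know the optimal exponent within the class (2.3).

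## 5. Proofs

### 5.1. Proof of Proposition 3.1

We write $\mathsf I$ for mutual information, $\mathsf h$ for differential entropy and $\mathrm{KL}$ for relative entropy. We use their chain rules and data processing inequalities [5]. Two ingredients are known: mutual information can be bounded through the LSI [15], and it controls the bias of sub-Gaussian observables [19].

We also need an elementary bound. If $e^{-\Phi}$ is a probability density on $\mathbb R^n$ with $\nabla^2\Phi\le2I$, then
$$e^{-\Phi}\le\pi^{-n/2}. \tag{5.1}$$
Indeed, $1\ge e^{-\Phi(y)}\int e^{-\nabla\Phi(y)\cdot u-|u|^2}du\ge e^{-\Phi(y)}\pi^{n/2}$ for every $y$.

Fix $t$ and $k$, and write $G=G_t$. This function is smooth by parabolic regularity. It is Lipschitz because $F$ and the drift are. Split $z=(y,w)\in\mathbb R^k\times\mathbb R^{N-k}$, and let $Y_s$ be the first $k$ coordinates of $Z_s$. Put
$$Q=\sum_{j>k}\mu(|\partial_jG|^2),\qquad\Lambda=\sum_{j\le k}\lambda_j.$$

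Let $\xi\in\mathbb R^k$ and $\zeta\in\mathbb R^m$ be standard Gaussian vectors, independent of each other and of the process. Define
$$\tilde Z_s=Z_s+(\xi,0),\qquad\omega=G(Z_0)+\zeta,\qquad\Theta=(Y_0,\omega),\qquad\mathsf I_s=\mathsf I(\Theta;\tilde Z_s).$$
Thus $\tilde Z_s$ is the configuration with its slow modes blurred. Its law $\tilde\mu$ does not depend on $s$.

**Step 1: $\mathsf I_0\le\tau(Q+2k)$.**

By tensorisation, $\tilde\mu$ satisfies the LSI with constant $\tau+1\le2\tau$. Let $p(\cdot\mid\tilde z)$ be the conditional density of $\Theta$ given $\tilde Z_0=\tilde z$. Apply the LSI to the law of $\tilde Z_0$ given $\Theta$, and average over $\Theta$. This gives
$$\mathsf I_0\le\tau\,\mathbb E\big|\nabla_{\tilde z}\log p(\Theta\mid\tilde Z_0)\big|^2 .$$

For $\tilde z=(\tilde y,w)$ we have $p(y,\omega\mid\tilde z)=e^{-\Psi}/\iint e^{-\Psi}dy\,d\omega$, where
$$\Psi=E(y,w)+\tfrac12|\tilde y-y|^2+\tfrac12|\omega-G(y,w)|^2 .$$
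The denominator can be differentiated under the integral, since $e^{-E}$ is bounded by (5.1) and $\nabla E$ grows at most linearly. Hence
$$-\nabla_{\tilde z}\log p=\nabla_{\tilde z}\Psi-\mathbb E[\nabla_{\tilde z}\Psi\mid\tilde Z_0],\qquad \nabla_{\tilde z}\Psi=\big(\xi,\ \nabla_wE(Z_0)-\nabla_wG(Z_0)^T\zeta\big).$$

Conditional expectation is the best $L^2$ approximation. We therefore get an upper bound if we replace it by $(0,\nabla_wE(\tilde Z_0))$. Since $\zeta$ is centred and independent of $(Z_0,\xi)$,
$$\mathbb E|\nabla_{\tilde z}\log p|^2\le k+\mathbb E|\nabla_wE(Z_0)-\nabla_wE(\tilde Z_0)|^2+Q\le2k+Q .$$
The last inequality uses (A1).

**Step 2: $\mathsf I_t\le\mathsf I_0+k+t\Lambda/4$.**

By the chain rule, $\mathsf I_s=\mathsf I(Y_0;\tilde Z_s)+\mathsf I(\omega;\tilde Z_s\mid Y_0)$. Given $Z_0$, the variables $\omega$ and $\tilde Z_t$ are independent. Moreover $(Y_0,\tilde Z_0)$ and $(Z_0,\xi)$ determine each other. Therefore
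$$\mathsf I(\omega;\tilde Z_t\mid Y_0)\le\mathsf I(\omega;Z_0\mid Y_0)=\mathsf I(\omega;\tilde Z_0\mid Y_0)\le\mathsf I_0. \tag{5.2}$$

Reversibility gives $\mathsf I(Y_0;\tilde Z_t)=\mathsf I(Y_t;\tilde Z_0)$, and $Y_t$ has the same law as $Y_0$. It follows that
$$\mathsf I_t-\mathsf I_0\le\mathsf h(Y_0\mid\tilde Z_0)-\mathsf h(Y_t\mid\tilde Z_0).$$
The first term equals $\mathsf h(\xi\mid\tilde Z_0)$, which is at most $\frac k2\log(2\pi e)$.

For the second term, compare $Y_t$ with the driftless motion $\hat Y^j=Y_0^j+\sqrt{2\lambda_j}\,W^j_t$, $j\le k$. Girsanov's theorem, stationarity and (2.2) give
$$\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(Y_t\mid Z_0)\,\big\|\,\operatorname{Law}(\hat Y\mid Z_0)\big)\le\frac t4\sum_{j\le k}\lambda_j\,\mu(|\partial_jE|^2)\le\frac{t\Lambda}4 .$$
By joint convexity of $\mathrm{KL}$, the same bound holds if we condition on $\tilde Z_0$ instead of $Z_0$.

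Given $\tilde Z_0=(\tilde y,w)$, the density of $Y_0$ is proportional to $e^{-E(y,w)-|\tilde y-y|^2/2}$. By (5.1) it is at most $\pi^{-k/2}$. The conditional density $\hat p$ of $\hat Y$ is a convolution of this density with a Gaussian, so it obeys the same bound. Thus
$$\mathsf h(Y_t\mid\tilde Z_0)\ge-\mathbb E\log\hat p(Y_t\mid\tilde Z_0)-\frac{t\Lambda}4\ge\frac k2\log\pi-\frac{t\Lambda}4 .$$
Since $\frac12\log(2e)<1$, Step 2 follows.

**Step 3: $\mu(|G|^2)\le2\mathsf I_0+\mathbb E\big|\mathbb E[G(Z_0)\mid\Theta]\big|^2$.**

Let $\mathcal N$ be the standard Gaussian measure on $\mathbb R^m$. The chain rule gives
$$\tfrac12\mu(|G|^2)=\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(\omega\mid Z_0)\,\|\,\mathcal N\big)=\mathsf I(\omega;Z_0\mid Y_0)+\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(\omega\mid Y_0)\,\|\,\mathcal N\big).$$
The first term is at most $\mathsf I_0$ by (5.2).

The density of $\operatorname{Law}(\omega\mid Y_0)$ with respect to $\mathcal N$ is
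$$o\mapsto\mathbb E\big[e^{o\cdot G(Z_0)-|G(Z_0)|^2/2}\,\big|\,Y_0\big].$$
Its logarithmic gradient at $o=\omega$ is $\mathbb E[G(Z_0)\mid\Theta]$. The Gaussian LSI therefore bounds the second term by $\frac12\mathbb E|\mathbb E[G(Z_0)\mid\Theta]|^2$.

**Step 4: $\mathbb E\big|\mathbb E[G(Z_0)\mid\Theta]\big|^2\le2k+4\mathsf I_t$.**

Since $\Theta$ is a function of $(Z_0,\zeta)$, we have $\mathbb E[G(Z_0)\mid\Theta]=\mathbb E[F(Z_t)\mid\Theta]$. Define $\tilde F$ by $\tilde F(\tilde Z_t)=\mathbb E[F(Z_t)\mid\tilde Z_t]$. As $F$ is 1-Lipschitz,
$$\mathbb E|F(Z_t)-\tilde F(\tilde Z_t)|^2\le\mathbb E|F(Z_t)-F(\tilde Z_t)|^2\le k .$$

By Jensen's inequality, $\tilde\mu(e^{\theta\cdot\tilde F})\le e^{|\theta|^2/2}$. The variational formula for relative entropy then gives $\theta\cdot\nu(\tilde F)\le\mathrm{KL}(\nu\|\tilde\mu)+|\theta|^2/2$ for every probability measure $\nu$ of finite relative entropy. Take $\theta=\nu(\tilde F)$ and $\nu=\operatorname{Law}(\tilde Z_t\mid\Theta)$, and average:
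$$\mathbb E\big|\mathbb E[\tilde F(\tilde Z_t)\mid\Theta]\big|^2\le2\mathsf I_t .$$
The two displays prove Step 4.

Combining the four steps and using $\tau\ge1$,
$$\mu(|G|^2)\le2\mathsf I_0+2k+4\mathsf I_t\le6\mathsf I_0+6k+t\Lambda\le6\tau Q+18\tau k+t\Lambda .\qquad∎$$

### 5.2. Proofs of Theorems 3.2 and 4.1

We may assume $\mu(F)=0$. Put $V(t)=\mu(|G_t|^2)$. By reversibility,
$$\mathcal C_{F,P}(t)=V(t/2),\qquad\sigma^2_{F,P}=4\int_0^\infty V\,dt,\qquad-V'(t)=2\sum_j\lambda_j\,\mu(|\partial_jG_t|^2).$$

Apply Proposition 3.1 with $k=k(t)=\#\{j:t\lambda_j<3p\tau\}$. The first term on its right is at most $-tV'(t)/p$, and the last is at most $3p\tau k(t)$. Hence
$$(t^pV)'=pt^{p-1}\Big(V+\frac tpV'\Big)\le(18+3p)\,\tau\,pt^{p-1}k(t). \tag{5.3}$$
Integrating from $0$ gives
$$V(t)\le(18+3p)\,\tau\sum_j\min\big\{1,(3p\tau/t\lambda_j)^p\big\},$$
which is the upper bound of Theorem 3.2.

For the lower bound, let $s_j=\operatorname{Var}_\mu(z_j)\ge1$. Jensen's inequality for the spectral measure of $z_j-\mu(z_j)$ gives
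$$\operatorname{Cov}(Z_0^j,Z_t^j)\ge s_je^{-t\lambda_j/s_j}\ge e^{-t\lambda_j}.$$
Summing over $j$ completes the proof of Theorem 3.2.

For Theorem 4.1 take $p=2$, and note that $\int_0^\infty\min\{1,(a/t)^2\}\,dt=2a$. If $J=N$, the bound on $V$ already gives $\sigma^2_{F,P}\le1152\,\tau^2\sum_j\lambda_j^{-1}$.

If $J<N$, then $m\le\tau J$. Put $t_0=6\tau/\lambda_J$. We have $V\le m$ at all times, and $k(t)<J$ for $t\ge t_0$. Integrating (5.3) from $t_0$ shows that, for all $t>0$,
$$V(t)\le m\min\{1,(t_0/t)^2\}+24\tau\sum_{j<J}\min\{1,(6\tau/t\lambda_j)^2\}.$$
Therefore
$$\sigma^2_{F,P}\le\frac{48\,\tau^2J}{\lambda_J}+1152\,\tau^2\sum_{j<J}\frac1{\lambda_j}\le1200\,\tau^2\sum_{j\le J}\frac1{\lambda_j}.\qquad∎$$

### 5.3. Preliminaries for the examples

Both examples use a well that can be split in two by a gate. Fix the following smooth functions.

- A positive probability density $\pi_0$ on $\mathbb R$ that is constant on $[-3,3]$, equals the standard Gaussian density outside a compact set, and has $\pi_0((-\infty,-4])=7/8$.
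- An even probability density $\rho$ supported in $\{2\le|u|\le3\}$.
- A convex non-increasing function $\psi$ with $\psi(3/2)=1$ and $\psi=0$ on $[2,\infty)$.
- A function $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

For $B\ge2$ and $a\in[0,1]$, define
$$U(u)=B\,\psi\big(\sqrt{u^2+B^{-2}}\big),\qquad\kappa(a)=\int(1-e^{-aU})\,\pi_0\,du,\qquad\pi_a=e^{-aU}\pi_0+\kappa(a)\rho .$$
Each $\pi_a$ is a probability density. The gate is open at $a=0$ and closed at $a=1$.

**Lemma 5.1.** *The following hold, with $C$ independent of $a$ and $B$.*

1. *The difference $\pi_a-\pi_0$ is even and supported in $[-3,3]$. Also $\pi_1([-1,1])\le e^{-B}$.*
2. *The first and second derivatives of $\log(\pi_a/\pi_0)(u)$ in $(a,u)$ are bounded by $CB^2$.*
3. *The LSI with constant $C$ holds for $\pi_0$, and for $\pi_a$ conditioned on $u>0$ or on $u<0$.*
4. *The increasing map $T_a$ that sends $\pi_0$ to $\pi_a$ fixes $0$ and every point outside $(-3,3)$. It satisfies $|\partial_aT_a|\le CB$.*

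*Proof.* The function $U$ is even, non-increasing in $|u|$, supported in $[-2,2]$, and at least $B$ on $[-1,1]$. This gives (1).

We have $U,|U'|,|\kappa'|\le CB$ and $|U''|,|\kappa''|\le CB^2$. Since $\log(\pi_a/\pi_0)=-aU+\log(1+\kappa(a)\rho/\pi_0)$, (2) follows.

For (3), note that $-\log\pi_a$ differs by at most $C$ from $u^2/2+aB\psi(|u|)$. The latter is uniformly convex on each half-line, and on all of $\mathbb R$ if $a=0$. Now apply the Bakry–Émery and Holley–Stroock criteria.

By (1), $T_a$ is determined by $\int_0^{T_a(g)}\pi_a=\int_0^g\pi_0$, and it has the stated fixed points. At $u=T_a(g)$,
$$\partial_aT_a(g)=-\frac1{\pi_a(u)}\int_0^u\partial_a\pi_a .$$
If $|u'|\le|u|\le2$, then $|\partial_a\pi_a(u')|=U(u')\pi_a(u')\le CB\,\pi_a(u)$, by monotonicity of $U$. If $2\le|u|\le3$, then $\pi_a(u)\ge\pi_0(0)$, while $|\partial_a\pi_a|\le CB$ everywhere. This proves (4). ∎

Let $\varphi(u)=\max\{-1,\min\{1,u\}\}$. It is odd, so by (1) its mean $\bar\varphi=\pi_a(\varphi)$ does not depend on $a$. Also $\operatorname{Var}_{\pi_1}\varphi\ge c$, uniformly in $B$.

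**Assembling the energy.** In each example we construct a *cell*: a density $\nu$ on $\mathbb R^{n'}$ with $\|\nabla^2\log\nu\|\le K$, where $K\ge1$. Some of its coordinates are called *controls*, and some others *outputs*. Given all the remaining coordinates, the outputs are independent, with laws of the form $\pi_a$.

Take $q=\lfloor N/n'\rfloor$ independent cells and $N-qn'$ independent standard Gaussians. List all these variables in a vector $\hat z\in\mathbb R^N$, with the controls first. Define $\mu$ by $z=\sqrt K\,\hat z$, in the coordinates of Section 2.2 for $P=I$. Let $F$ consist of $\varphi(u)$ for all outputs $u$. This construction has four properties.

- Assumption (A1) holds.
- If $\nu$ has LSI or Poincaré constant $\tau'\ge1$, then the $H$-Langevin dynamics has the corresponding constant $K\tau'$.
- The family $F$ is admissible, by Hoeffding's lemma applied conditionally on the variables that are not outputs.
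- We have $\mathcal E_I(g)\le\sum_j\lambda_j(H)\,\mu(|\partial g/\partial\hat z_j|^2)$.

### 5.4. Proof of Theorem 4.3

Let $r\ge2$, $n=2^r$ and $B=3r$. The cell has controls $y\in\mathbb R^r$, and outputs $u_i$ indexed by $i\in\{\pm1\}^r$. Put
$$a_i(y)=1-\prod_{l=1}^r\chi(r\,i_ly_l),\qquad\nu(y,u)=(2\pi)^{-r/2}e^{-|y|^2/2}\prod_i\pi_{a_i(y)}(u_i).$$

Outside the open orthant $\Omega_i=\{y:i_ly_l>0\text{ for all }l\}$, the function $a_i$ equals $1$ and its derivatives vanish. So at each $y$ at most one $a_i$ has non-zero derivatives. These satisfy $|\nabla a_i|^2+\|\nabla^2a_i\|\le Cr^3$. By Lemma 5.1(2) we may take $K=CB^2r^3$.

Gate $i$ is fully open on $O_i=\{y:i_ly_l\ge1/r\text{ for all }l\}$. These sets are disjoint, and
$$\mathbb P(y\in O_i)\ge\Big(\frac12-\frac{0.4}r\Big)^r\ge\frac1{5n}.$$

**The LSI.** Write $u_i=T_{a_i(y)}(g_i)$, where the $g_i\sim\pi_0$ are independent of each other and of $y$. Let $s$ be the vector of signs of the $g_i$, which are also the signs of the $u_i$. For a Lipschitz function $f\ge0$, put
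$$h(y,g)=f(y,u),\qquad\bar h=\mathbb E[h^2\mid s]^{1/2},\qquad\mathcal D=\nu(|\nabla f|^2).$$

Given $s$, the variables $y$ and $g_i$ are still independent, so entropy and variance are subadditive over them. In the variable $y$, use the Gaussian LSI and the bound
$$|\nabla_yh|\le|\nabla_yf|+CBr^{3/2}|\nabla_uf|,$$
which follows from Lemma 5.1(4). In the variable $g_i$, change back to $u_i$ and use Lemma 5.1(3). This gives
$$\mathbb E\operatorname{Ent}(h^2\mid s)+\mathbb E\operatorname{Var}(h\mid s)\le CK\mathcal D .$$
Since $0\le\mathbb E[h\mid s]\le\bar h$, we also have
$$\mathbb E(h-\bar h)^2\le2\,\mathbb E\operatorname{Var}(h\mid s)\le CK\mathcal D.$$

Let $\operatorname{Var}_i$ denote the variance over $g_i$. The signs are independent, with a fixed two-point law, and $\bar h$ does not depend on $y$. The two-point LSI therefore gives
$$\begin{aligned}\operatorname{Ent}(\bar h^2)&\le C\sum_i\mathbb E\operatorname{Var}_i\bar h\le Cn\sum_i\mathbb E[\mathbf 1_{O_i}\operatorname{Var}_i\bar h]\\&\le Cn\sum_i\mathbb E[\mathbf 1_{O_i}\operatorname{Var}_ih]+Cn\,\mathbb E(h-\bar h)^2 .\end{aligned}$$
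The last step uses that the $O_i$ are disjoint. On $O_i$ we have $u_i=g_i$, so the last sum is at most $C\mathcal D$ by the Poincaré inequality for $\pi_0$. Hence
$$\operatorname{Ent}_\nu(f^2)=\mathbb E\operatorname{Ent}(h^2\mid s)+\operatorname{Ent}(\bar h^2)\le CnK\mathcal D .$$

The assembled energy thus satisfies (A2) with constant $CnK^2\le C_*2^rr^{10}$, for some absolute $C_*\ge2$. Choose $r$ to be the largest integer with $C_*2^rr^{10}\le\tau$. Then
$$r\le C\log\tau,\qquad n\ge c\,\tau r^{-10},\qquad n'=n+r\le N.$$
The number of outputs is $qn\ge N/4$.

**The asymptotic variance.** In (1.2) take $f=\varphi(u_i)$ and the test function
$$g_*=(\varphi(u_i)-\bar\varphi)\,\eta(y),\qquad\eta(y)=\min\{1,r\operatorname{dist}(y,\Omega_i)\}.$$
We have $\mathbb P(\eta<1)\le(\frac12+\frac{0.4}r)^r\le3/n$, and gate $i$ is closed wherever $\eta>0$. Hence
$$\operatorname{Cov}_\mu(f,g_*)=\mathbb E[\eta]\operatorname{Var}_{\pi_1}\varphi\ge c.$$

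The controls occupy the first $qr\le Nr/n$ coordinates. By (2.4), their rates are at most $c_1(r/n)^{2/d}$. Using Lemma 5.1(1) and $e^{-B}\le n^{-3}$,
$$\mathcal E_I(g_*)\le c_1\Big(\frac rn\Big)^{2/d}\frac{12r^2}n+c_1e^{-B}\le Cr^4n^{-1-2/d}.$$
Therefore $\sigma^2_{f,I}\ge c\,n^{1+2/d}r^{-4}\ge c\,\tau^{1+2/d}r^{-34}$. The bound on $\sigma^2_{f,H}$ is (2.1). ∎

### 5.5. Proof of Theorem 4.4

Let $\beta=\pi_0([3,\infty))$, and fix an integer $b\ge2$ with $b^\theta\ge\beta^{-2}$. Constants may now depend on $b$. Take the largest complete $b$-ary tree with at most $R$ vertices. Let $\ell$ be its depth and $n$ its number of vertices, so that $n\ge R/(b+1)$.

Put $B=3\log n$ and $a(u)=\chi(u+4)$. Write $o$ for the root and $\alpha'$ for the parent of a vertex $\alpha$. Define
$$\nu(u)=\pi_0(u_o)\prod_{\alpha\ne o}\pi_{a(u_{\alpha'})}(u_\alpha).$$
The root is the control and the leaves are the outputs. The assembled system has at least $qn/2\ge N/4$ outputs. By Lemma 5.1(2) we may take $K=CB^2$.

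**The spectral gap.** Let the $g_\alpha\sim\pi_0$ be independent. Set $u_o=g_o$ and $u_\alpha=T_{a(g_{\alpha'})}(g_\alpha)$. Each $T_a$ is increasing and fixes $(-\infty,-3]$ pointwise, and $a(\cdot)=1$ on $[-3,\infty)$. Hence $a(u_\alpha)=a(g_\alpha)$, and $u$ has law $\nu$.

Let $c_o=1$ and $c_\alpha=\mathbf 1\{g_{\alpha'}\le-4\}$. We claim that every square integrable $h(g)$ satisfies
$$\operatorname{Var}h\le4\sum_\alpha\mathbb E[c_\alpha\operatorname{Var}_\alpha h]. \tag{5.4}$$
This is the spectral gap inequality for the East model on a tree, which is known [4, §6]. We include a short proof for our parameters.

Order the vertices so that parents precede their children. Let $\mathbb E_\alpha$ integrate over $g_\alpha$, and let $\mathbb E_{<\alpha}$ integrate over all earlier variables. Put $\Delta_\alpha=h-\mathbb E_\alpha h$. Then
$$\operatorname{Var}h=\sum_\alpha\|\mathbb E_{<\alpha}\Delta_\alpha\|_2^2,\qquad\|\mathbb E_{<\alpha}[c_\alpha\Delta_\alpha]\|_2^2\le\mathbb E[c_\alpha\operatorname{Var}_\alpha h].$$

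Let $h=\sum_Sh_S$ be the orthogonal Hoeffding decomposition over sets $S$ of vertices. For $\alpha\ne o$, the Cauchy–Schwarz inequality in $g_{\alpha'}$ gives
$$\|\mathbb E_{<\alpha}[(1-c_\alpha)\Delta_\alpha]\|_2^2\le\frac18\sum_{S:\ \min(S\setminus\{\alpha'\})=\alpha}\|h_S\|_2^2 .$$
A set $S$ appears only if $\alpha$ is its smallest or second smallest element. So the right-hand sides sum to at most $\frac14\operatorname{Var}h$. The triangle inequality now gives (5.4).

Apply (5.4) to $h(g)=f(u)$. The variable $g_\alpha$ affects only $u_\alpha$ and the values at the children of $\alpha$. Where $c_\alpha=1$ we have $u_\alpha=g_\alpha$, so Lemma 5.1(4) gives
$$|\partial_{g_\alpha}h|\le|\partial_\alpha f|+CB\sum_{\delta:\,\delta'=\alpha}|\partial_\delta f|.$$
The Poincaré inequality for $\pi_0$ then yields $\operatorname{Var}_\nu f\le CB^2\nu(|\nabla f|^2)$. The assembled $H$-Langevin dynamics thus has spectral gap at least $cB^{-4}$. This also gives the bound on $\sigma^2_{F_i,H}$.

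**The asymptotic variance.** For a leaf $\alpha$, take $f=\varphi(u_\alpha)$ and
$$g_*=(\varphi(u_\alpha)-\bar\varphi)\prod_\delta\max\{\varphi(u_\delta),0\},$$
where $\delta$ runs over the $\ell$ ancestors of $\alpha$. Where the product is positive, every gate on the path from the root to $\alpha$ is closed. Integrating from the leaf upwards,
$$\operatorname{Cov}_\mu(f,g_*)\ge\beta^\ell\operatorname{Var}_{\pi_1}\varphi\ge c\,b^{-\theta\ell/2}\ge c\,n^{-\theta/2}.$$

Every partial derivative of $g_*$ is bounded by $2$. The roots occupy the first $q\le N/n$ coordinates, so their rates are at most $c_1n^{-2/d}$. At any other vertex $\delta$ of the path, including $\alpha$, the derivative vanishes unless $u_{\delta'}>0$ and $|u_\delta|\le1$. That event has probability at most $e^{-B}=n^{-3}$. Hence
$$\mathcal E_I(g_*)\le4c_1n^{-2/d}+4c_1\ell\,n^{-3}\le Cn^{-2/d}.$$
By (1.2), $\sigma^2_{f,I}\ge c\,n^{2/d-\theta}\ge c\,R^{2/d-\theta}$. ∎

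### 5.6. Proof of Proposition 4.5

We use forward and backward martingales, as in [16]. Let
$$L=\Delta-\nabla E\cdot\nabla,\qquad\mathcal A=v\cdot\nabla_x-\nabla E\cdot\nabla_v,\qquad\mathcal S=\gamma(\Delta_v-v\cdot\nabla_v).$$
The process has generator $\mathcal S+\mathcal A$, and its time reversal has generator $\mathcal S-\mathcal A$. All norms below are $L^2$ norms in equilibrium.

Suppose first that $f=-L\phi$ with $\phi\in C_c^\infty$. Put
$$g=-v\cdot\nabla\phi,\qquad h=\frac1{2\gamma}\big(v\cdot\nabla^2\phi\,v-\Delta\phi\big).$$
A direct computation gives
$$f=\mathcal Ag-\mathcal Sh=-(\mathcal S+\mathcal A)\frac{h-g}2-(\mathcal S-\mathcal A)\frac{h+g}2 .$$

Apply Itô's formula to the first term forwards in time, and to the second backwards. This writes $\int_0^Tf(x_t)\,dt$ as $g(x_T,v_T)-g(x_0,v_0)$ plus two stochastic integrals. Each integral has variance
$$\frac T2\big(\gamma\|\nabla\phi\|^2+\gamma^{-1}\|\nabla^2\phi\|^2\big).$$
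Bochner's identity and (A1) give $\|\nabla^2\phi\|^2\le\|f\|^2+\|H\|\,\|\nabla\phi\|^2$, where $\|H\|$ is the operator norm. Also $2\|\nabla\phi\|^2=\sigma^2_{f,I}$. Hence
$$\Big\|\int_0^Tf(x_t)\,dt\Big\|\le\sqrt2\,\sigma_{f,I}+\sqrt T\,\Big[\Big(\gamma+\frac{\|H\|}\gamma\Big)\sigma^2_{f,I}+\frac2\gamma\|f\|^2\Big]^{1/2}.$$

The operator $L$ has a spectral gap, and $C_c^\infty$ is a core for it [2]. So such $f$ are dense among the centred functions in $L^2(\mu)$, and both sides are continuous in $f$. The inequality therefore holds for every centred $f$. Dividing by $\sqrt T$ and letting $T\to\infty$ completes the proof. ∎
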